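# A Characterization of the Sufficiency of Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Wolsey, and Yıldız proved that cut-generating functions produce, up to domination, all cuts separating the origin from $\{x\geqslant 0: Rx\in S\}$, provided that $S\subset\operatorname{cone}R$. For feasible instances, we replace this hypothesis with a necessary and sufficient condition. The condition compares higher-order tangents of $S$ and of $S\cap\operatorname{cone}R$. It needs only tangents described by at most $q$ vectors, where $q$ is the number of rows, and this bound is sharp for $q\geqslant2$. We also show that if $S$ is semialgebraic, the matrices for which sufficiency fails form a null set. This last statement is false for general compact sets.

**Keywords:** Mixed Integer Programming, Cut-Generating Functions, Intersection Cuts, Tangent Cones

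**Mathematics Subject Classification:** 90C11, 90C26

## 1 Introduction

Let $R=[r_1,\dots,r_n]$ be a real $q\times n$ matrix and let $S\subset\mathbb R^q\setminus\{0\}$ be closed in $\mathbb R^q$. This note concerns the set

$$X=X(R,S):=\{x\in\mathbb R^n_+:\ Rx\in S\},\tag{1}$$

which we assume to be nonempty throughout. The model [Joh81, CCD+15] covers corner relaxations of integer programs as well as disjunctive and complementarity constraints. A *cut* is an inequality $c^\top x\geqslant1$ that is valid for $X$.

Let $\rho:\mathbb R^q\to\mathbb R$ be sublinear with $\rho\geqslant1$ on $S$. Equivalently, $\rho$ is sublinear and the convex neighborhood $\{\rho\leqslant1\}$ of the origin has no point of $S$ in its interior. Such a $\rho$ is a *cut-generating function*: the inequality $\sum_j\rho(r_j)x_j\geqslant1$, called an *$S$-intersection cut*, is valid whatever the matrix $R$. We call a cut $c^\top x\geqslant1$ *generated* if an $S$-intersection cut dominates it, that is, if $\rho(r_j)\leqslant c_j$ for some such $\rho$ and all $j$. Cut-generating functions are *sufficient for $(R,S)$* if every cut is generated.

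Sufficiency results for corner relaxations appear in [Zam09, CCZ10]. Conforti, Cornuéjols, Daniilidis, Lemaréchal, and Malick [CCD+15] showed that sufficiency can fail in model (1), and Cornuéjols, Wolsey, and Yıldız [CWY15] proved that it holds when $S\subset\operatorname{cone}R$. Kılınç-Karzan and Steffy [KS16] gave another proof, based on a relaxed notion of cut-generating function. The most general results we know are due to Kılınç-Karzan and Yang [KY15]. They allow points of $S$ outside $\operatorname{cone}R$, under conditions on how these points accumulate at the cone. They also give necessary conditions, which come close to their sufficient conditions but do not match them.

An exact condition must use more than accumulation points. Take $R$ to be the $2\times2$ identity matrix and $S=\{(1-\tau,-\tau^p):0\leqslant\tau\leqslant\frac12\}$. Sufficiency holds for $p=1$ and fails for $p=2$ (Propositions 4.1 and 2.7). The difference is tangency, and with more rows, tangency of higher order matters too.

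A *flag* of length $m$ is a tuple of vectors $u=(u_1,\dots,u_m)$. We write $u[\lambda]:=\sum_i\lambda_iu_i$. A *scale* is a sequence of vectors $\lambda^k\in\mathbb R^m$ with positive entries such that $\lambda^k_{i+1}/\lambda^k_i\to0$ for all $i<m$. The flag $u$ is *tangent* to a cone $Q$, not necessarily convex or closed, if

$$\operatorname{dist}(u[\lambda^k],Q)=o(\lambda^k_m)\quad\text{for some scale }(\lambda^k).$$

For $m=1$ this means $u_1\in\operatorname{cl}Q$. For $m=2$ it means that, in addition, $u_2$ belongs to the Bouligand tangent cone of $\operatorname{cl}Q$ at $u_1$. The notion is a conic variant of the higher-order tangents that Cabrer and Mundici [CM15] use to study vector lattices of piecewise linear functions.

To treat finite points and points at infinity together, we associate with a nonempty set $A\subset\mathbb R^d$ the cone

$$\widehat A:=\{(\mu a,t):\ a\in A,\ \mu\geqslant0,\ t\leqslant\mu\}\subset\mathbb R^{d+1}.$$

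In any dimension we let $e:=(0,\dots,0,1)$. This vector represents the origin of $\mathbb R^d$.

Our main theorem gives the weakest hypothesis on $S$ and $\operatorname{cone}R$ under which the conclusion of [CWY15] holds.

**Theorem 1.1.** *Let $K\subset\mathbb R^q$ be a polyhedral cone that meets $S$. The following are equivalent.*

*(a) Cut-generating functions are sufficient for $(R,S)$ for every $R$ with $\operatorname{cone}R=K$.*

*(b) Whenever a flag $(u_1,\dots,u_m)$ with $m\leqslant q$ is tangent to both $\widehat S$ and $K\times\mathbb R$, either this flag or one of the flags $(u_1,\dots,u_i,e)$, $1\leqslant i<m$, is tangent to $\widehat{S\cap K}$.*

If $S\subset K$, then (b) holds trivially, which gives the theorem of [CWY15]. Informally, (b) asks that each way in which $S$ touches $K$ is either realized by $S\cap K$ or hidden from the origin by $S\cap K$.

There is also an exact condition for a single matrix. Put $\widehat R(x,t):=(Rx,t)$. A flag $w$ in $\mathbb R^{n+1}$ is *admissible* for $(R,S)$ if $w$ is tangent to $\mathbb R^n_+\times\mathbb R$ and $\widehat Rw:=(\widehat Rw_1,\dots,\widehat Rw_m)$ is tangent to $\widehat S$.

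**Theorem 1.2.** *Cut-generating functions are sufficient for $(R,S)$ if and only if, for every admissible flag $(w_1,\dots,w_m)$ with $m\leqslant q$, the cone*

$$C_w:=\operatorname{cl}\big(\operatorname{conv}\widehat X+\operatorname{span}\{w_1,\dots,w_{m-1}\}\big)$$

*contains $w_m$ or $e$.*

For $q\geqslant2$, the bound $m\leqslant q$ cannot be lowered in either theorem. Our third theorem describes how often sufficiency fails when no relation between $S$ and $\operatorname{cone}R$ is imposed beyond $X\neq\emptyset$. "Almost every" refers to Lebesgue measure on $\mathbb R^{q\times n}$.

**Theorem 1.3.**

*(i) If $S$ is semialgebraic, then cut-generating functions are sufficient for $(R,S)$ for almost every $R$ with $X\ne\emptyset$.*

*(ii) Let $S$ be any closed set as above and let $n\geqslant q$. For almost every $R$ with $X\neq\emptyset$, there is a null set $N_R\subset\mathbb R^n$ such that every cut $(c/\beta)^\top x\geqslant1$ with $c\notin N_R$ and $\beta>0$ is generated. For these $R$, every point of $\mathbb R^n_+$ that violates a cut also violates an $S$-intersection cut.*

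*(iii) There are a compact set $S\subset\mathbb R^3\setminus\{0\}$ and a nonempty open set of $3\times3$ matrices $R$ for which $X\neq\emptyset$ and sufficiency fails.*

Section 2 proves Theorems 1.1 and 1.2, and Section 3 proves Theorem 1.3. Section 4 gives a simpler criterion for finite unions of rational mixed integer sets.

## 2 Proof of the Main Theorem

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. We set $d_0:=\operatorname{dist}(0,S)>0$ and $\hat c:=(c,-1)$. Recall that a finite sublinear function is Lipschitz.

The first lemma restates generation as an exact penalty property, in the spirit of [Cla76, Bur91].

**Lemma 2.1.** *A cut $c^\top x\geqslant1$ is generated if and only if there is $M\geqslant0$ such that*

$$c^\top x+M\|s-Rx\|\geqslant1\quad\text{for all }x\in\mathbb R^n_+,\ s\in S.\tag{2}$$

*For any fixed $\delta>0$, it is enough to find an $M$ that works for the pairs with $\|s-Rx\|\leqslant\delta\|x\|$. These pairs satisfy $\|x\|\geqslant d_0/(\|R\|+\delta)$.*

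*Proof.* If $\rho$ generates the cut and has Lipschitz constant $M$, then

$$1\leqslant\rho(s)\leqslant\rho(Rx)+M\|s-Rx\|\leqslant c^\top x+M\|s-Rx\|.$$

Conversely, assume (2) and put $\rho(r):=\inf_{x\geqslant0}\{c^\top x+M\|r-Rx\|\}$. For any $s\in S$ we have $1-M\|r-s\|\leqslant\rho(r)\leqslant M\|r\|$. Thus $\rho$ is finite and at least $1$ on $S$. It is positively homogeneous and subadditive, and taking $x$ to be the $j$th unit vector gives $\rho(r_j)\leqslant c_j$.

Now let $\eta:=\|s-Rx\|$, so that $d_0\leqslant\|R\|\|x\|+\eta$. If $\eta\leqslant\delta\|x\|$, this gives the stated bound on $\|x\|$. If $\eta>\delta\|x\|$, it gives

$$1-c^\top x\leqslant\Big(\frac{\|R\|/\delta+1}{d_0}+\frac{\|c\|}{\delta}\Big)\eta,$$

so these pairs satisfy (2) once $M$ is large. ∎

**Remark 2.2.** Any norm may be used in (2). With the $\ell_1$ norm, the function $\rho$ above is piecewise linear. Hence every generated cut can be obtained from a polyhedral neighborhood of the origin.

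We next record two properties of flags. The second is the Frenet frame construction for sequences; see [CM15].

**Lemma 2.3.** *If $u$ is tangent to a polyhedral cone $Q$, then for every scale $(\lambda^k)$ we have $u[\lambda^k]\in Q$ for all large $k$.*

*Proof.* Let $a^\top z\geqslant0$ be one of finitely many inequalities defining $Q$. We may assume $a^\top u_i\ne0$ for some $i$, and we take the least such $i$. For every scale, $a^\top u[\lambda^k]=\lambda_i^k(a^\top u_i+o(1))$. By tangency, this quantity is at least $-o(\lambda^k_m)$ for one scale. Hence $a^\top u_i>0$, and the claim follows. ∎

**Lemma 2.4.** *Every sequence of nonzero vectors $z^k$ in a $d$-dimensional subspace has a subsequence of the form $z^k=w[\lambda^k]$, where $w$ is an orthonormal flag of length at most $d$ in that subspace and $(\lambda^k)$ is a scale.*

*Proof.* Pass to a subsequence with $z^k/\|z^k\|\to w_1$ and $\lambda_1^k:=w_1^\top z^k>0$. The remainders $z^k-\lambda^k_1w_1$ are orthogonal to $w_1$ and have norm $o(\lambda^k_1)$. If infinitely many vanish, we are done. Otherwise apply induction on $d$ to the remainders. ∎

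For a cut $c^\top x\geqslant1$ and $K=\operatorname{cone}R$, let

$$h_c(r):=\min\{c^\top x:\ Rx=r,\ x\geqslant0\}.\tag{3}$$

We use the following fact from [CWY15, Remark 2.2 and proof of Lemma 2.3]. It follows from linear programming duality and requires only $X\neq\emptyset$.

**Lemma 2.5** ([CWY15]). *On $K$, the function $h_c$ is finite and agrees with a maximum of finitely many linear functions. Moreover, $h_c(r_j)\leqslant c_j$ for all $j$, and $h_c\geqslant1$ on $S\cap K$.*

In particular, $h_c$ is Lipschitz on $K$, and the cut is generated for the pair $(R,S\cap K)$.

We say that a flag $(w_1,\dots,w_m)$ *violates* the cut if $\hat c^\top w_i=0$ for $i<m$ and $\hat c^\top w_m<0$.

**Proposition 2.6.** *No admissible flag violates a generated cut. Every cut that is not generated is violated by an admissible flag of length at most $q$.*

*Proof.* Suppose $\rho$ generates the cut, and let $g(r,t):=\rho(r)-t$. The function $g$ is Lipschitz and nonnegative on $\widehat S$. Also $g(\widehat Rz)\leqslant\hat c^\top z$ for $z\in\mathbb R^n_+\times\mathbb R$. Let $w$ be admissible, and take a scale witnessing that $\widehat Rw$ is tangent to $\widehat S$. By Lemma 2.3, for large $k$,

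$$\hat c^\top w[\lambda^k]\geqslant g(\widehat Rw[\lambda^k])\geqslant-o(\lambda^k_m).$$

If $w$ violated the cut, the left side would be a fixed negative multiple of $\lambda^k_m$. This proves the first claim.

Now suppose the cut is not generated. By Lemma 2.1, for each integer $k\geqslant1$ there are $x^k\geqslant0$ and $s^k\in S$ with

$$c^\top x^k+k\|s^k-Rx^k\|<1.\tag{4}$$

We first reduce the support of $x^k$. Let $L$ be a Lipschitz constant of $h_c$ on $K$, and let $k>L$. Then $s^k\notin K$, since otherwise

$$1\leqslant h_c(s^k)\leqslant c^\top x^k+L\|s^k-Rx^k\|<1.$$

Let $p^k$ be the last point of $K$ on the segment from $Rx^k$ to $s^k$. Then $p^k\notin\operatorname{int}K$ and

$$h_c(p^k)+k\|s^k-p^k\|\leqslant c^\top x^k+L\|p^k-Rx^k\|+k\|s^k-p^k\|<1.$$

So (4) remains true if we replace $x^k$ by a basic optimal solution of (3) for $r=p^k$. The columns in the support of this solution are linearly independent. There are at most $q-1$ of them, because $p^k\notin\operatorname{int}K$.

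Pass to a subsequence on which the support is constant. The vectors $z^k:=(x^k,1)$ then lie in a subspace of dimension at most $q$. By Lemma 2.4 we may assume $z^k=\sum_{i=1}^l\lambda^k_iw_i$ with $l\leqslant q$. Since $\hat c^\top z^k<0$, there is a least $m$ with $\hat c^\top w_m\ne0$, and

$$c^\top x^k-1=\lambda^k_m(\hat c^\top w_m+o(1)).$$

Thus $\hat c^\top w_m<0$, and $w:=(w_1,\dots,w_m)$ violates the cut. By (4), $\|s^k-Rx^k\|=o(\lambda^k_m)$. Hence $\sum_{i\leqslant m}\lambda_i^kw_i$ is within $o(\lambda_m^k)$ of $z^k\in\mathbb R^n_+\times\mathbb R$, and its image under $\widehat R$ is within $o(\lambda^k_m)$ of $(s^k,1)\in\widehat S$. Therefore $w$ is admissible. ∎

*Proof of Theorem 1.1.* Write $S':=S\cap K$.

**(b) implies (a).** Suppose that $\operatorname{cone}R=K$ and some cut is not generated. Proposition 2.6 gives an admissible flag $w$ of length $m\leqslant q$ that violates it. The flag $\widehat Rw$ is tangent to both $\widehat S$ and $K\times\mathbb R$.

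Each flag $(w_1,\dots,w_i,e)$ with $1\leqslant i<m$ also violates the cut, because $\hat c^\top e=-1$. It is tangent to $\mathbb R^n_+\times\mathbb R$, because initial segments of tangent flags are tangent and this cone is invariant under translation along $e$. Since $\widehat Re=e$, condition (b) shows that $w$ or one of these flags is admissible for $(R,S')$. But the cut is generated for $(R,S')$ by Lemma 2.5. This contradicts Proposition 2.6.

**(a) implies (b).** Let $u$ be tangent to $\widehat S$ and $K\times\mathbb R$, and write $u_i=(v_i,t_i)$. We build from $u$ a sequence of inequalities that no $S$-intersection cut dominates. By (a) they are invalid, and the points violating them will supply the required tangent flag.

For an integer $k\geqslant1$, let

$$A_k:=\{\alpha\in\mathbb R^m_+:\ \alpha_i\geqslant k\alpha_{i+1}\text{ for all }i<m\}.$$

Let $E_k$ be the set of $(r,t)\in K\times\mathbb R$ for which some $\alpha\in A_k$ satisfies

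$$t\geqslant\sum_i\alpha_it_i-\frac{\alpha_m}{k}+k\Big\|r-\sum_i\alpha_iv_i\Big\|_1.\tag{5}$$

This is a polyhedral cone whose projection onto $\mathbb R^q$ is $K$. Choose finitely many generators $(r_j,c_j)$ of $E_k$. They define a vector $c$ and a matrix $R$ with $\operatorname{cone}R=K$, both depending on $k$.

Suppose a finite sublinear $\rho$ satisfies $\rho\geqslant1$ on $S$ and $\rho(r_j)\leqslant c_j$ for all $j$. Then $g(r,t):=\rho(r)-t$ is nonpositive on $E_k$ and nonnegative on $\widehat S$. Let $(\lambda^l)$ be a scale witnessing that $u$ is tangent to $\widehat S$. For large $l$ we have $\lambda^l\in A_k$ and, by Lemma 2.3, $u[\lambda^l]\in K\times\mathbb R$. Hence $u[\lambda^l]-(\lambda^l_m/k)e\in E_k$, so $g(u[\lambda^l])\leqslant-\lambda^l_m/k$. On the other hand, $g$ is Lipschitz, so tangency gives $g(u[\lambda^l])\geqslant-o(\lambda^l_m)$ as $l\to\infty$. This is a contradiction.

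By (a), the inequality $c^\top x\geqslant1$ is therefore not valid. Take $x\in X(R,S)$ with $c^\top x<1$, and let $s^k:=Rx\in S'$. Then $(s^k,c^\top x)\in E_k$. Choose $\alpha^k\in A_k$ satisfying (5) for this point, and set

$$d^k:=s^k-\sum_i\alpha^k_iv_i,\qquad\delta_k:=1-\sum_i\alpha^k_it_i.$$

From (5) and the definition of $\widehat{S'}$ we obtain

$$\delta_k>k\|d^k\|_1-\alpha^k_m/k,\tag{6}$$

$$u[\alpha^k]+(d^k,0)+\mu e\in\widehat{S'}\quad\text{for all }\mu\leqslant\delta_k.\tag{7}$$

We now let $k\to\infty$.

*Case 1: along a subsequence, $\alpha^k_m>0$ and $\|d^k\|_1=o(\alpha^k_m)$.* Then $(\alpha^k)$ is a scale. By (6), we may take $\mu=-\alpha^k_m/k$ in (7). This shows that $u$ is tangent to $\widehat{S'}$.

*Case 2: no such subsequence exists.* Then there is a constant $\gamma$ with $\alpha^k_m\leqslant\gamma\|d^k\|_1$ for all large $k$. By (6), $\delta_k>(k-\gamma/k)\|d^k\|_1$. Thus $\delta_k>0$ for large $k$, and both $\|d^k\|_1$ and $\alpha^k_m$ are $o(\delta_k)$.

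Pass to a subsequence on which each ratio $\alpha^k_j/\delta_k$ converges in $[0,+\infty]$. Since $\alpha^k_1\geqslant\dots\geqslant\alpha_m^k$, the indices with a nonzero limit are $1,\dots,i$ for some $0\leqslant i<m$. Put

$$\eta_k:=\|d^k\|_1+\sum_{j>i}\alpha^k_j,\qquad\mu_k:=\sqrt{\eta_k\delta_k}+\delta_k/k.$$

We have $\eta_k=o(\delta_k)$. Hence $\mu_k>0$, $\eta_k=o(\mu_k)$, and $\mu_k=o(\delta_k)$. It follows that $(\alpha_1^k,\dots,\alpha^k_i,\mu_k)$ is a scale. Taking $\mu=\mu_k$ in (7) shows that $(u_1,\dots,u_i,e)$ is tangent to $\widehat{S'}$.

It remains to exclude $i=0$, which would mean $e\in\operatorname{cl}\widehat{S'}$. This is impossible, because $d_0t\leqslant\|r\|$ for all $(r,t)\in\widehat{S'}$. ∎

*Proof of Theorem 1.2.* If some cut is not generated, let $w$ be the violating flag from Proposition 2.6. The functional $\hat c$ is nonnegative on $C_w$ and negative at both $w_m$ and $e$. So $C_w$ contains neither vector.

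Conversely, suppose that $w$ is admissible and $C_w$ contains neither vector. By separation, there are $a,a'$ in the dual cone of $C_w$ with $a^\top w_m<0$ and $a'^\top e<0$. Since $-e\in\widehat X$, we also have $a^\top e\leqslant0$. For small $\epsilon>0$, the functional $a+\epsilon a'$ is negative at both $w_m$ and $e$, so a positive multiple of it has the form $\hat c=(c,-1)$. It is nonnegative on $\widehat X$ and vanishes at $w_1,\dots,w_{m-1}$. Thus $c^\top x\geqslant1$ is a cut violated by $w$. By Proposition 2.6 it is not generated. ∎

We close this section by showing that flags of length $q$ are needed.

**Proposition 2.7.** *Let $q\geqslant2$, let $R$ be the $q\times q$ identity matrix, and let $K=\mathbb R^q_+$. Define*

$$F:=\{1\}\times[0,1]^{q-2}\times\{0\},\qquad\gamma(\tau):=(1-\tau^{q-1},\tau,\tau^2,\dots,\tau^{q-2},-\tau^q),$$

*and $S:=F\cup\gamma([0,\frac12])$. The conditions of Theorems 1.1 and 1.2 hold for all flags of length less than $q$, but the cut $x_1\geqslant1$ is not generated.*

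*Proof.* Here $X=S\cap K=F$. Take $s=\gamma(\tau)$, and let $x$ be $s$ with its last coordinate set to zero. Then (2) reads $1-\tau^{q-1}+M\tau^q\geqslant1$, which fails for small $\tau>0$.

A flag tangent to $\widehat F$ satisfies the conditions of both theorems; for Theorem 1.2, divide the tangency relation by $\lambda_m^k$. So let $u$ be tangent to $\widehat S$ and $K\times\mathbb R$ but not to $\widehat F$. We show that its length $m$ is at least $q$.

Choose a scale and points $\tilde z^k\in\widehat S$ within $o(\lambda_m^k)$ of $z^k:=u[\lambda^k]$. Since $u$ is not tangent to $\widehat F$, there is $\epsilon>0$ with $\operatorname{dist}(\tilde z^k,\widehat F)\geqslant\epsilon\lambda^k_m$ for large $k$. Therefore $\tilde z^k=(\mu_k\gamma(\tau_k),t_k)$ with $\mu_k,\tau_k>0$ and $t_k\leqslant\mu_k$. By Lemma 2.3, $z^k\in K\times\mathbb R$ for large $k$, so $\mu_k\tau_k^q=o(\lambda^k_m)$.

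Let $\theta_k:=t_k-\mu_k(1-\tau_k^{q-1})$. Adjusting the last two coordinates of $\tilde z^k$ shows that $\operatorname{dist}(\tilde z^k,\widehat F)\leqslant\mu_k\tau_k^q+\max\{\theta_k,0\}$. Hence, for large $k$,

$$\epsilon\lambda^k_m/2\leqslant\theta_k\leqslant\mu_k\tau_k^{q-1}.$$

Together with $\mu_k\tau_k^q=o(\lambda^k_m)$, this gives $\tau_k\to0$. Up to factors $1+o(1)$, the $q$ linear functionals $z_1,\dots,z_{q-1},z_{q+1}-z_1$ take at $z^k$ the values

$$\mu_k,\ \mu_k\tau_k,\ \dots,\ \mu_k\tau_k^{q-2},\ \theta_k.$$

Each value is positive and of smaller order than the preceding one. Thus no nontrivial combination of these functionals vanishes at all $z^k$. Consequently $\dim\operatorname{span}\{u_1,\dots,u_m\}\geqslant q$. ∎

## 3 Dropping the Hypothesis for Almost Every Matrix

This section proves Theorem 1.3. For parts (i) and (ii), we derive (2) from the stability of $X(R,S)$ under perturbations of $R$.

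Part (i) uses a theorem of Daniilidis and Pang [DP11, Section 4.3]: a closed-valued semialgebraic set-valued map on $\mathbb R^d$ is strictly continuous outside a set of dimension at most $d-1$. For a map whose values are nonempty subsets of the unit ball, strict continuity at a point means that the map is Lipschitz in the Hausdorff distance near that point.

*Proof of Theorem 1.3 (i).* The map

$$\Gamma(R):=\operatorname{cl}\Big(\{0\}\cup\Big\{\frac{(x,1)}{\|(x,1)\|}:\ x\in X(R,S)\Big\}\Big)$$

is defined for all matrices and is semialgebraic by the Tarski–Seidenberg theorem. So for almost every $R$ there are $L,\delta>0$ such that $\Gamma(R')$ lies within distance $L\|R'-R\|$ of $\Gamma(R)$ whenever $\|R'-R\|\leqslant\delta$.

Fix such an $R$ and a cut $c^\top x\geqslant1$. Let $x\geqslant0$ and $s\in S$ satisfy $\eta:=\|s-Rx\|\leqslant\delta\|x\|$. The matrix $R':=R+(s-Rx)x^\top/\|x\|^2$ has $R'x=s$ and $\|R'-R\|=\eta/\|x\|$. Since $\hat c$ is nonnegative on $\Gamma(R)$, we get

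$$c^\top x-1\geqslant-L\|\hat c\|\frac{\|(x,1)\|}{\|x\|}\,\eta.$$

By Lemma 2.1, $\|x\|$ is bounded away from zero, so the coefficient of $\eta$ is bounded. The same lemma shows that the cut is generated. ∎

For arbitrary closed sets we use monotonicity instead. The idea of obtaining calmness almost everywhere from a monotone value function goes back to Clarke [Cla76].

*Proof of Theorem 1.3 (ii).* For all $(R,c)$ let

$$v(R,c):=\inf\{c^\top x:\ x\in X(R,S)\}\in[-\infty,+\infty].$$

Adding a constraint $\|x\|\leqslant k$ gives a lower semicontinuous function of $(R,c)$. As $v$ is the infimum of these functions over $k\in\mathbb N$, it is Borel measurable.

Let $J$ be the $n\times n$ matrix with all entries $1/n$, and put $B_\tau:=\exp(-\tau J)=I+(\exp(-\tau)-1)J$. The maps $\Phi_\tau(R,c):=(RB_\tau,B_\tau c)$ form a one-parameter group of invertible linear maps. For fixed $(R,c)$, define

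$$\varphi(\tau):=v(\Phi_\tau(R,c))=\inf\{c^\top y:\ Ry\in S,\ B_{-\tau}y\geqslant0\}.$$

This function is nonincreasing, because $B_{-\tau}$ has nonnegative entries for $\tau\geqslant0$.

Let $N$ be the Borel set of pairs $(R,c)$ for which $\varphi(0)$ is finite and $\limsup_k k(\varphi(0)-\varphi(1/k))=+\infty$. A monotone function is differentiable almost everywhere on the interval where it is finite. So for each $(R,c)$, the set $\{\tau:\Phi_\tau(R,c)\in N\}$ is null. By Fubini's theorem, $\Phi_\tau^{-1}(N)$ is null for some $\tau$, and hence $N$ is null. Since $n\geqslant q$, almost every $R$ has rank $q$ and a null section $N_R:=\{c:(R,c)\in N\}$.

Fix such an $R$ with $X\neq\emptyset$. Let $c^\top x\geqslant\beta$ be valid, with $\beta>0$ and $c\notin N_R$. Then $\beta\leqslant\varphi(0)<+\infty$. By monotonicity, there are $L,\tau_0>0$ with

$$\varphi(\tau)\geqslant\beta-L\tau\quad\text{for }0\leqslant\tau\leqslant\tau_0.$$

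Let $R^+$ be a right inverse of $R$, let $\kappa:=\|R^+\|$, and choose $\delta>0$ with $2n\kappa\delta\leqslant\min\{1,\tau_0\}$.

Given $x\geqslant0$ and $s\in S$ with $\eta:=\|s-Rx\|\leqslant\delta\|x\|$, put

$$y:=x+R^+(s-Rx),\qquad\tau:=2n\kappa\eta/\|x\|\leqslant\tau_0.$$

Then $Ry=s$, each $y_j\geqslant-\kappa\eta$, and $\sum_jy_j\geqslant\|x\|-n\kappa\eta\geqslant\|x\|/2$. Every entry of $B_{-\tau}y$ is therefore at least $-\kappa\eta+\tau\|x\|/(2n)=0$. It follows that $c^\top y\geqslant\beta-L\tau$, and so

$$c^\top x\geqslant\beta-\big(2nL/\|x\|+\|c\|\big)\kappa\eta.$$

By Lemma 2.1, the cut $(c/\beta)^\top x\geqslant1$ is generated.

Finally, suppose $\bar x\geqslant0$ violates a cut $c^\top x\geqslant1$. Since $N_R$ is null, there is $c'\geqslant c$ outside $N_R$ with $c'^\top\bar x<1$. Then $c'^\top x\geqslant1$ is a generated cut, and $\bar x$ violates any $S$-intersection cut that dominates it. ∎

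For part (iii), we perturb a strictly convex surface by isolated points at infinitely many scales.

*Proof of Theorem 1.3 (iii).* **The set.** For each $k\geqslant1$ there is an integer $n_k\geqslant 1$ with the following property. For all real $\alpha,\gamma$, any $n_k$ consecutive integers include a $j$ for which the fractional part of $\sqrt2j^2+\alpha j+\gamma$ lies in $(0,\frac1{2k})$. Indeed, each $j\geqslant1$ works for an open set of $(\alpha,\gamma)\in(\mathbb R/\mathbb Z)^2$. These sets cover the torus by Weyl's equidistribution theorem [Wey16], so finitely many do. Shifting $j$ only changes $\alpha$ and $\gamma$.

Let $\epsilon_0:=1$, $\epsilon_k:=\epsilon_{k-1}/(4n_k+8)$, and $D:=[-2,2]^2$. Define

$$P_k:=D\cap\big\{\big(2\epsilon_kj,\ 2\epsilon_k^2(\sqrt2j^2+l)\big):\ j,l\in\mathbb Z\big\},$$

$$T:=(D\times\{0\})\cup\bigcup_{k\geqslant1}(P_k\times\{\epsilon_k^2\}),\qquad S:=\Big\{\frac{(p,1)}{10-\|p\|^2+h}:\ (p,h)\in T\Big\}.$$

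Each $P_k$ is finite and $\epsilon_k\to0$, so $T$ is compact. The denominators lie in $[2,11]$. Thus $S$ is compact and $0\notin S$.

**The matrices.** Let $R$ be any matrix sufficiently close to the one with columns $(-1,0,1)$, $(1,0,1)$, $(0,-1,1)$. Then $\Delta:=\{p:(p,1)\in\operatorname{cone}R\}$ is a triangle. Its upper side is described by a function $f(p)=ap_1+b-p_2$ with $|a|,|b|\leqslant\frac12$. Specifically, $f\geqslant0$ on $\Delta$, and $\Delta$ contains all $p$ with $f(p)=0$ and $|p_1|\leqslant\frac14$. In particular $X\ne\emptyset$.

**The cut.** We construct nested closed intervals $I_k$ of length $\epsilon_k/2$, starting from $I_0:=[-\frac14,\frac14]$. The interval $I_{k-1}$ contains $n_k+2$ consecutive multiples of $2\epsilon_k$. Discard the first and the last. Applying the property of $n_k$ to the rest gives a point $p^k\in P_k$, whose first coordinate is one of these multiples, with

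$$-\epsilon_k^2/k<f(p^k)<0.\tag{8}$$

Let $I_k\subset I_{k-1}$ be centered at $p^k_1$.

Define $\bar p$ by $\bar p_1\in\bigcap_kI_k$ and $f(\bar p)=0$. The function $10-\|p\|^2+\|p-\bar p\|^2+f(p)$ is affine in $p$, so it equals $y^\top(p,1)$ for some $y\in\mathbb R^3$. Put $c:=R^\top y$. The point $s\in S$ corresponding to $(p,h)\in T$ satisfies

$$y^\top s-1=\frac{\|p-\bar p\|^2+f(p)-h}{10-\|p\|^2+h}.\tag{9}$$

To show that $c^\top x\geqslant1$ is valid, we check that (9) is nonnegative when $p\in\Delta$. This is clear if $h=0$, so let $p\in P_k$ and $h=\epsilon_k^2$. If $p_1\ne p^k_1$, then $|p_1-\bar p_1|\geqslant2\epsilon_k-\epsilon_k/4>\epsilon_k$. If $p_1=p_1^k$, then $f(p)\in f(p^k)+2\epsilon_k^2\mathbb Z$, so $f(p)\geqslant0$ and (8) force $f(p)\geqslant\epsilon_k^2$. In both cases the numerator is nonnegative.

It remains to show that the cut is not generated. Let $s^k$ correspond to $(p^k,\epsilon_k^2)$. We have

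$$\|p^k-\bar p\|\leqslant\epsilon_k/4+\epsilon_k/8+\epsilon_k^2\leqslant\epsilon_k/2,$$

so (9) gives $y^\top s^k\leqslant1-3\epsilon_k^2/44$. Moving $p^k$ vertically onto the line $f=0$ and using (8), we find $x^k\geqslant0$ with $\|s^k-Rx^k\|\leqslant\epsilon_k^2/k$. For any fixed $M$ and all large $k$,

$$c^\top x^k+M\|s^k-Rx^k\|\leqslant1-\Big(\frac3{44}-\frac{\|y\|+M}k\Big)\epsilon_k^2<1.$$

Thus (2) fails. ∎

## 4 Unions of Mixed Integer Sets

For the sets arising in integer and disjunctive linear programming, only recession directions can obstruct generation. Let $S=S_1\cup\dots\cup S_l$, where each

$$S_i=\{s\in P_i:\ s_j-b_j\in\mathbb Z\text{ for all }j\in I_i\}$$

is nonempty, $P_i$ is a polyhedron, and $I_i\subset\{1,\dots,q\}$.

**Proposition 4.1.** *Assume that $R$, $b$, and the $P_i$ are rational, or that all $I_i$ are empty. A cut $c^\top x\geqslant1$ is generated if and only if $c^\top x\geqslant0$ for all $x\geqslant0$ with $Rx\in\bigcup_i\operatorname{rec}P_i$. Cut-generating functions are sufficient for $(R,S)$ whenever each $S_i$ meets $\operatorname{cone}R$, and in particular when $l=1$.*

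*Proof.* Let $Z_i:=\{(x,s,\eta):\ x\geqslant0,\ s\in S_i,\ \|s-Rx\|_1\leqslant\eta\}$. By Meyer's theorem [Mey74], the convex hull of a nonempty rational mixed integer linear set is a polyhedron with the same recession cone as its continuous relaxation. Hence $\operatorname{conv}Z_i$ is the convex hull of finitely many points of $Z_i$ plus the finitely generated cone

$$\{(x,s,\eta):\ x\geqslant0,\ s\in\operatorname{rec}P_i,\ \|s-Rx\|_1\leqslant\eta\}.$$

When $I_i=\emptyset$, this holds for real data as well.

By Lemma 2.1, the cut is generated exactly when $c^\top x+M\eta\geqslant1$ is valid for all $Z_i$ for some $M$. The finitely many generating points and directions with $\eta>0$ are accommodated by taking $M$ large. The points with $\eta=0$ have $x\in X$, so they satisfy the inequality. The directions with $\eta=0$ impose precisely the stated condition.

Now suppose $\bar x\geqslant0$ and $R\bar x\in S_i$. Let $x$ be one of finitely many generators of the cone $\{x\geqslant0:Rx\in\operatorname{rec}P_i\}$, chosen rational in the rational case. Then $\bar x+kx\in X$ for infinitely many positive integers $k$. So every cut has $c^\top x\geqslant0$, which proves the last claim. ∎
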